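# The Sharp Limit of Super Robustness on General Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many good observations are needed to estimate a general nonlinear transformation when all the other outputs are chosen by an adversary. The results are: (1) For every analytic family with $k$ parameters and almost all choices of $N$ inputs, whatever the outputs are, at most $(N-2k)/(n-2k)$ transformations fit $n>2k$ observations exactly. Thus $2k+1$ good observations leave at most $N-2k$ candidates. (2) The bound is attained for all $k$, $n$ and $N$, and $2k$ good observations can leave infinitely many candidates. (3) A quantitative version holds for arbitrary finite families. It shows that $1-2R$ is the exact worst-case list decoding radius of a randomly punctured large-distance code of rate $R$ over a large alphabet. (4) The bounds extend to inexact good observations, and they limit the number of transformations at which the $L^p$ cost has a deep minimum.

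## 1. Parameter Estimation with a Majority of Noise Observations

We observe $N$ pairs $(I_i,O_i)$ from a system

$$O=T_b(I), \tag{1}$$

where $T_b$ is an unknown member of a known family of transformations. The inputs are accurate. At least $n$ of the outputs are good, and the rest are noise. An adversary who has seen all the inputs decides which outputs are noise and what their values are.

Gao [1] calls estimation *super robust* when it stays reliable for $n<N/2$. He argues that, for small $p$, the $L^p$ estimator approaches the transformation with the most exact fits. This leaves open how many wrong transformations can be as well supported as the right one. We answer that question, using three concepts.

**Precise observation set** As in [1], $POS(T)$ is the set of indices $i$ with $T(I_i)=O_i$.

**Candidate** A transformation with $|POS(T)|\ge n$. Parameters that define the same map are counted once.

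**Overlap** For a list $T_1,\dots,T_L$ of distinct transformations, let $\mu_i$ be the number of them that fit observation $i$. The overlap of the list is

$$\frac1L\sum_{i:\ \mu_i\ge2}\mu_i. \tag{2}$$

It is the average number of observations that a member shares with the rest of the list.

Any candidate could be $T_b$, so an estimator that never misses must return all of them, as in list-decodable learning [2]. The adversary can create $\lfloor N/n\rfloor$ candidates by using disjoint blocks of observations. To create more, it needs overlap. Suppose $L$ candidates have overlap at most $s<n$. Since $\mu_i-1\le(1-1/L)\mu_i$, we have

$$Ln\le\sum_i\mu_i\le N+\sum_{\mu_i\ge2}(\mu_i-1)\le N+(L-1)s,$$

or

$$L\le\frac{N-s}{n-s}. \tag{3}$$

Sontag [3] proved that two members of a $k$-parameter analytic family agree on at most $2k$ generic inputs. A pairwise bound of this kind gives a short list only in the Johnson range $n^2>2kN$. At $n=2k+1$ it allows $\binom N{2k+1}$ candidates. Pairwise intersections also underlie the sample bound for list-decodable regression in [4].

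Much more is known for *linear* families. Shangguan and Tamo [5] conjectured the bound (3) with $s=k$ for polynomials of degree less than $k$ at generic inputs. It was proved in [6] and extended to other linear spaces of polynomials in [7]. Random puncturings of linear codes of large distance are treated in [8].

The linear bound fails for nonlinear families, even for the Möbius group of the projective line, where $k=3$. To see this, pair up the inputs and give each one its partner as output. Any two pairs are swapped by some Möbius map, so generic inputs have $\binom{N/2}{2}$ candidates at $n=4$.

For nonlinear families, the closest results are the theorems on punctured finite codes by Rudra and Wootters [9] and by Ferber, Kwan and Sauermann [10]. We compare with them in Section 4.4.

## 2. Strict Super Robustness on Analytic Families

Let $X\subset\mathbb R^d$ be open and connected. Let $\Theta$ be a second countable real analytic manifold of dimension $k$, and let $(\theta,I)\mapsto T_\theta(I)\in\mathbb R^{d'}$ be analytic on $\Theta\times X$. Examples are rigid motions, homographies, analytic camera models and neural networks with analytic activations.

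Fix an integer $c\in\{1,\dots,d\}$ such that two distinct transformations never agree on a submanifold of dimension greater than $d-c$. By the identity theorem, $c=1$ is always allowed. For orientation-preserving rigid motions or similarities in dimension $d\ge2$, $c=2$ is allowed.

We will show that, for almost all inputs, every list has overlap at most $2k/c$.

### 2.1 Letting the Candidates Move with the Inputs

A *pattern* consists of a number $L$, a choice of $m$ indices, and for each chosen index $i$ a set $E_i\subset\{1,\dots,L\}$ of size $\mu_i\ge2$. The set $E_i$ records which members of a list fit observation $i$. Renumber the chosen indices so that

$$\mu_1\ge\mu_2\ge\dots\ge\mu_m. \tag{4}$$

Let $V\subset X^m\times\Theta^L$ be the set where the maps $T_{\theta_j}$ are pairwise distinct and, for each $i$, the value $T_{\theta_j}(I_i)$ is the same for all $j\in E_i$. There are countably many patterns. It is therefore enough to assume that the projection of $V$ to $X^m$ is not a null set, and to prove that $c\sum_i\mu_i\le2kL$.

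Distinctness of the maps is an open condition. Inside this open set, $V$ is the zero set of an analytic function, so it is a countable union of analytic submanifolds [11]. The same fact is used in [3]. One of these submanifolds has a non-null projection. By Sard's theorem the projection is a submersion at some point of it, and so has a smooth local section.

We obtain a nonempty open set $\Omega\subset X^m$ and smooth maps $\theta_1,\dots,\theta_L:\Omega\to\Theta$ that realize the pattern at every point of $\Omega$. The observation

$$z_i=(I_i,\ T_{\theta_j}(I_i)),\qquad j\in E_i,$$

is a smooth function on $\Omega$ that does not depend on the choice of $j$.

A smooth map has constant rank near any point where its rank is maximal. We can therefore shrink $\Omega$ until every subtuple of $(z_1,\dots,z_m,\theta_1,\dots,\theta_L)$ has constant rank. Write $r(f)$ for this rank and put $r(f\mid g)=r(f,g)-r(g)$. The latter is the rank of $f$ restricted to a level set of $g$.

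With $Z_i=(z_1,\dots,z_i)$ and $Z_0$ empty, define

$$h_i=r(z_i\mid Z_{i-1}),\qquad g_{ij}=r(\theta_j\mid Z_{i-1})-r(\theta_j\mid Z_i)\ge0. \tag{5}$$

Thus $g_{ij}$ is the number of degrees of freedom that the $j$-th transformation loses when observation $i$ is revealed. Both sequences telescope, and $Z_t$ contains $t$ freely varying inputs. Hence

$$\sum_{i=1}^m g_{ij}\le k,\qquad \sum_{i=1}^t h_i=r(Z_t)\ge dt\quad(1\le t\le m). \tag{6}$$

### 2.2 Two Candidates through One Observation

We claim that for distinct $j,l\in E_i$,

$$g_{ij}+g_{il}\ge h_i-d+c. \tag{7}$$

The idea is to let the two transformations move independently while they pass through a common observation. This is a differential form of the copy argument for entropy [12], and (7) is analogous to an entropy inequality in [13].

Work on a level set of $Z_{i-1}$. There $z_i$ has constant rank $h_i$. By the rank theorem there are local product coordinates $(u,v)$, with $u\in\mathbb R^{h_i}$, in which $z_i=z(u)$ is an immersion that depends only on $u$. Take a second copy $v'$ of $v$, and define

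$$\Psi(u,v,v')=\big(\theta_j(u,v),\ \theta_l(u,v')\big),\qquad \Phi(u,v,v')=\big(z(u),\ \Psi(u,v,v')\big).$$

If the chart is small enough, the two components of $\Psi$ always define distinct transformations. Both of them fit the observation $z(u)$.

The kernel of $d\Phi$ is given by $\dot u=0$, $\dot v\in\ker\partial_v\theta_j$ and $\dot v'\in\ker\partial_v\theta_l$. So at every point

$$\operatorname{rank}\Phi=h_i+r(\theta_j\mid Z_i)+r(\theta_l\mid Z_i),$$

$$\operatorname{rank}\Psi\le r(\theta_j\mid Z_{i-1})+r(\theta_l\mid Z_{i-1}).$$

Near a point where $\Psi$ has maximal rank, a level set of $\Psi$ is a manifold. On it, $z$ has the constant rank

$$\operatorname{rank}\Phi-\operatorname{rank}\Psi\ \ge\ h_i-g_{ij}-g_{il}.$$

On this level set the two transformations $T\ne T'$ are fixed, and $z=(I,T(I))=(I,T'(I))$. The input $I$ therefore has the same constant rank as $z$. Its image contains a submanifold of that dimension on which $T=T'$. The dimension is at most $d-c$, which proves (7).

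### 2.3 Summing over the Observations

Averaging (7) over the pairs in $E_i$ gives $\sum_{j\in E_i}g_{ij}\ge\frac{\mu_i}{2}(h_i-d+c)$. Sum over $i$ and use the first part of (6):

$$2kL\ \ge\ c\sum_{i=1}^m\mu_i+\sum_{i=1}^m\mu_i(h_i-d). \tag{8}$$

A single term $h_i-d$ can be negative, because the adversary may encode later inputs in earlier outputs. The order (4) deals with this. Put $\mu_{m+1}=0$. By the second part of (6),

$$\sum_{i=1}^m\mu_i(h_i-d)=\sum_{t=1}^m(\mu_t-\mu_{t+1})\sum_{i=1}^t(h_i-d)\ge0.$$

Hence $c\sum_i\mu_i\le2kL$. Together with (3), this proves:

**Theorem 1:** For every $k$-parameter analytic family as above and every $N$, the following holds for all inputs outside a null subset of $X^N$, simultaneously for all outputs. Every list of distinct transformations has overlap at most $2k/c$. Consequently, for $2k/c<n\le N$,

$$\#\{T:\ |POS(T)|\ge n\}\ \le\ \frac{N-2k/c}{\,n-2k/c\,}. \tag{9}$$

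The value $c=1$ is valid for every such family.

For lists of two members and $c=1$, this is Sontag's theorem. Theorem 1 says that the same number $2k$ bounds, on average, what one member shares with *all the others together*. Table 1 shows some values, all below the Johnson range $n\ge142$.

| $n$ | 21 | 30 | 50 | 100 |
|---|---|---|---|---|
| Candidates from disjoint blocks | 47 | 33 | 20 | 10 |
| Upper bound (9) | 980 | 98 | 32 | 12 |

**Table 1.** The number of candidates for $k=10$, $c=1$ and $N=1000$.

The exceptional set cannot be removed. A square grid of $N$ points, sheared so that the inputs are distinct, has order $N^2$ lines with at least five points each.

## 3. The Bound Is Exact

Take $X=(0,1)$ and any inputs $I_1,\dots,I_{2k}$. By matching coefficients from the top down, write

$$\prod_{i=1}^{2k}(x-I_i)=b(x)^2-a(x), \tag{10}$$

where $b$ is monic of degree $k$ and $\deg a<k$. The coefficients $a_l,b_l$ are polynomials in the inputs. They are therefore bounded in absolute value by $B-1$, for some $B\ge2$ that depends only on $k$.

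Define a family with the $k$ parameters $t>4(k+1)B$ and $\theta_1,\dots,\theta_{k-1}\in(-B,B)$ by

$$u(x)=x^k+\sum_{l=1}^{k-1}\theta_lx^l+B\sin t,\qquad T(x)=\frac t2\left(\sqrt{1+\frac{4u(x)}t}-1\right). \tag{11}$$

The family does not depend on the inputs. It is analytic because $|4u/t|<1$, and it satisfies $T+T^2/t=u$.

We choose parameters for which $u=b+a/t$. For $l\ge1$, take $\theta_l=b_l+a_l/t$, which lies in $(-B,B)$. The remaining condition is $B\sin t=b_0+a_0/t$. Its right side also lies in $(-B,B)$, so by the intermediate value theorem it has infinitely many solutions $t$.

At each $I_i$ with $i\le2k$, we have $a=b^2$. There $1+4u/t=(1+2b/t)^2$ and $1+2b/t>0$. So every solution $t$ gives $T(I_i)=b(I_i)$.

Different solutions give different maps. Indeed, if $T+T^2/t=b+a/t$ held for two values of $t$, then $T^2=a$ and $T=b$ identically, contrary to (10).

Set $O_i=b(I_i)$ for $i\le2k$. Infinitely many transformations fit these $2k$ observations. For $n>2k$, take as many disjoint blocks of $n-2k$ remaining indices as possible. Generate the outputs in each block with a different one of these transformations. We obtain:

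**Theorem 2:** For every $k\ge1$ there is an analytic family with a connected $k$-dimensional parameter space and the following property. For every $N\ge2k$ and every choice of inputs, some outputs have infinitely many candidates at $n=2k$. For every $n$ with $2k<n\le N$, some outputs have at least $\lfloor(N-2k)/(n-2k)\rfloor$ candidates.

## 4. Super Robustness on Arbitrary Families

We now drop analyticity and replace ranks by probabilities.

Let $\mathcal C$ be a finite set of transformations with a metric, and let $\rho\ge0$. The inputs are independent and have a common distribution. The outputs lie in a countable set $Y$. For each observation $(I,y)$, a set $A(I,y)\subset\mathcal C$, measurable in $I$, specifies which transformations *fit* it. The definition (2) and the bound (3) apply to this notion of fit.

Our only assumption is that, for some $\delta>0$,

$$\mathbb E_I\,\#\{y:\ T,T'\in A(I,y)\}\le\delta\qquad\text{whenever }\operatorname{dist}(T,T')>\rho. \tag{12}$$

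A list is *separated* if its members are at pairwise distance greater than $2\rho$. For exact fits, take the discrete metric and $\rho=0$. Then separated means distinct, and (12) says that two transformations agree with probability at most $\delta$.

### 4.1 Reweighting the Family

Let $\pi$ be a probability distribution on $\mathcal C$ with full support. For an observation $(I,y)$, put $A=A(I,y)$. Choose a closed ball of radius $\rho$ whose intersection with $A$ has the largest $\pi$-mass, breaking ties by a fixed rule. Let $A'$ be $A$ with this ball removed, and put

$$w_\pi(I,y)=\pi(A)\pi(A').$$

For each $T\in A$, the members of $A$ farther than $\rho$ from $T$ have mass at least $\pi(A')$. So $w_\pi$ is at most the $\pi\times\pi$ mass of the pairs in $A$ at distance greater than $\rho$. By (12),

$$\mathbb E_I\sum_y w_\pi(I,y)\le\delta. \tag{13}$$

To *process* the observation with step $a>0$, we make an update of the multiplicative weights type [14]:

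$$\pi^+=\frac{\pi+\frac a2\,\pi(\cdot\mid A)+\frac a2\,\pi(\cdot\mid A')}{1+a}. \tag{14}$$

If $w_\pi=0$, we leave $\pi$ unchanged.

For a separated list $T_1,\dots,T_L$, define

$$H(\pi)=\frac1L\sum_{j=1}^L\ln\frac1{\pi(T_j)}.$$

This is nonnegative, and it equals $\ln|\mathcal C|$ when $\pi$ is uniform.

Suppose that $\mu\ge2$ members of the list lie in $A$ and that $a\le\mu/L$. At most one of them lies in the removed ball, so $w=w_\pi(I,y)>0$. Put

$$\lambda=\ln\Big(1+\frac a{2\pi(A)}\Big),\qquad \lambda'=\ln\Big(1+\frac a{2\pi(A')}\Big).$$

Then $\lambda'\ge\lambda>0$, and so $\lambda+(\mu-1)\lambda'\ge\frac\mu2(\lambda+\lambda')$. It follows that

$$H(\pi)-H(\pi^+)\ \ge\ \frac{\lambda+(\mu-1)\lambda'}L-\ln(1+a)\ \ge\ \frac a2(\lambda+\lambda')-a\ \ge\ \frac a2\ln\frac{a^2}{4e^2w}. \tag{15}$$

This inequality takes the place of (7).

### 4.2 An Event That Depends Only on the Inputs

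Fix $0<s\le N$ and $0<\varepsilon\le1/5$. Define the steps and weights

$$a_r=\frac{\varepsilon s}{N}(1+\varepsilon)^r,\qquad p_r=\Big(\frac{a_0}{a_r}\Big)^2\qquad(r\ge0),$$

and let $m$ be the largest index with $a_m\le1$. All sums over levels below stop at $m$.

A *record down to level $r$* consists of disjoint sets $J_m,\dots,J_r\subset\{1,\dots,N\}$ and an output $y_i$ for each index in their union. Start from the uniform distribution. Process the observations $(I_i,y_i)$ of $J_m$ in increasing order of index with step $a_m$, then those of $J_{m-1}$ with step $a_{m-1}$, and so on. Let $w_i$ be the value of $w_\pi(I_i,y_i)$ just before $i$ is processed. Define

$$M_r=\sum_{\text{records down to }r}\ \prod_{l=r}^m\Big(e^{-Np_l}\prod_{i\in J_l}\frac{p_lw_i}\delta\Big). \tag{16}$$

Because the sum runs over all outputs, $M_r$ is a function of the inputs alone.

To bound its mean, fix the sets $J_l$. When the earlier outputs are also fixed, the distribution $\pi$ used at a step depends only on the inputs processed earlier. We can therefore apply (13) to the last observation, then to the one before it, and so on. This gives

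$$\mathbb E\sum_{(y_i)}\prod_i\frac{w_i}\delta\le1.$$

Summing over the sets $J_l$, we get

$$\mathbb E M_r\le\prod_{l=r}^m e^{-Np_l}(1+p_l)^N\le1.$$

Put $b_0=a_0$, and $b_r=a_r-a_{r-1}$ for $1\le r\le m$. These numbers are positive and their sum is $a_m\le1$. The weighted arithmetic–geometric mean inequality gives

$$\prod_r M_r^{b_r}\le(1-a_m)+\sum_r b_rM_r,$$

and the right side has mean at most 1. By Markov's inequality, for any $\eta\in(0,1)$, with probability at least $1-\eta$,

$$\sum_{r=0}^m b_r\ln M_r\le\ln\frac1\eta. \tag{17}$$

This event takes the place of the second part of (6).

### 4.3 Bounding the Overlap

Set

$$\beta=\frac{225\,\delta}{a_0^2},\qquad \eta=|\mathcal C|^2\beta^{(1-2\varepsilon)s}.$$

We may assume $\eta<1$, and then $\beta<1$. Suppose that (17) holds and that, for some outputs, a separated list has overlap at least $s$. We derive a contradiction.

Form the record that has these outputs and the sets

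$$J_r=\{i:\ \mu_i\ge2,\ \ a_r\le\mu_i/L<a_{r+1}\},\qquad 0\le r\le m.$$

Since $a_{m+1}>1$, the only shared observations left out have $\mu_i/L<a_0$. They contribute at most $Na_0=\varepsilon s$ to the overlap. Therefore

$$S:=\sum_r a_r|J_r|\ \ge\ \frac{(1-\varepsilon)s}{1+\varepsilon}\ \ge\ (1-2\varepsilon)s. \tag{18}$$

Inequality (15) applies at every step of this record. Summing it gives

$$\sum_l a_l\sum_{i\in J_l}\ln\frac{a_l^2}{4e^2w_i}\ \le\ 2\ln|\mathcal C|. \tag{19}$$

The part of the record down to level $r$ is one term of (16). Hence

$$\ln M_r\ge\sum_{l\ge r}\Big(-Np_l+\sum_{i\in J_l}\ln\frac{p_lw_i}\delta\Big).$$

Insert this into (17) and use $b_0+\dots+b_l=a_l$:

$$\sum_l a_l\sum_{i\in J_l}\ln\frac{p_lw_i}{\delta}\ \le\ \ln\frac1\eta+N\sum_l a_lp_l. \tag{20}$$

By (18) and $\varepsilon\le1/5$, the last term satisfies

$$N\sum_l a_lp_l=\varepsilon s\sum_l(1+\varepsilon)^{-l}\le(1+\varepsilon)s\le2S.$$

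Now add (19) and (20). The numbers $w_i$ cancel, and $a_l^2p_l=a_0^2$. We obtain

$$S\ln\frac{a_0^2}{4e^4\delta}\ \le\ \ln\frac{|\mathcal C|^2}\eta\ =\ (1-2\varepsilon)s\ln\frac1\beta\ \le\ S\ln\frac{a_0^2}{225\,\delta}.$$

This is impossible, because $S>0$ and $4e^4<225$. We have proved:

**Theorem 3:** Assume (12), and let $0<s\le N$ and $0<\varepsilon\le1/5$. Except with probability at most

$$|\mathcal C|^2\left(\frac{225\,N^2\delta}{\varepsilon^2s^2}\right)^{(1-2\varepsilon)s} \tag{21}$$

over the inputs, every separated list has overlap less than $s$, for all outputs. In that case, for $s<n\le N$, a separated list whose members each fit $n$ observations has at most $(N-s)/(n-s)$ members.

For lists of two members and integer $s$, the elementary union bound is $|\mathcal C|^2\binom Ns\delta^s$. When $\delta$ is small, (21) controls lists of all sizes at nearly the same cost. It does not depend on the number of possible outputs.

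### 4.4 Randomly Punctured Codes

A code over an alphabet of size $q$ is a family of maps from coordinates to symbols. Relative distance at least $1-\delta$ is condition (12). A random puncturing samples $N$ coordinates independently and uniformly, and its rate is $R=(\log_q|\mathcal C|)/N$. The candidates at $n=\alpha N$ are the codewords within relative distance $1-\alpha$ of the received word.

First take $\varepsilon=1/5$ and $s=\alpha N/2$, and assume $\sqrt\delta\le\alpha/500$. The base of the power in (21) is then at most $0.09<e^{-2}$. So (21) is at most $|\mathcal C|^2e^{-0.6\alpha N}$.

Next fix $R,\gamma>0$ with $2R+\gamma<1$, and take $s=(2R+\gamma)N$. Choose $\varepsilon,\zeta>0$ so small that

$$(1-2\varepsilon)(1-2\zeta)(2R+\gamma)\ge2R+\gamma/2.$$

If $\delta\le q^{-1+\zeta}$ and $q$ is large in terms of $R$ and $\gamma$, the base is at most $q^{-1+2\zeta}$. So (21) is at most $q^{-\gamma N/2}$.

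Finally, we show that the factor 2 is necessary. Fix an even $N$ and $1\le k<N/2$, and let $q\to\infty$ through even values. Draw $\lceil q^k\ln q\rceil$ independent uniform perfect matchings of $\{1,\dots,q\}$. View each one as the map that sends a point to its partner.

A random matching contains $h$ given disjoint pairs with probability $1/\big((q-1)(q-3)\cdots(q-2h+1)\big)$. For $h=\lceil\ln q\rceil$ and large $q$, two matchings therefore share $h$ pairs with probability at most $\binom{q/2}h(q/2)^{-h}\le1/h!$. This decays faster than any power of $q$. So, with probability tending to 1, the code satisfies (12) with $\delta=2h/q$.

With probability tending to 1, the $N$ inputs are distinct. Group them into consecutive pairs, and give each input its partner as output. A random matching contains a prescribed set of $k$ of these pairs, and none of the others, with probability $(1+o(1))q^{-k}$. So, with probability tending to 1, each of the $\binom{N/2}k$ sets is realized by its own codeword. By averaging, some fixed code has this property for a $1-o(1)$ fraction of the inputs.

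These three calculations give:

**Theorem 4:** Let $\mathcal C$ be any code, linear or not, of relative distance at least $1-\delta$, randomly punctured to length $N$ and rate $R$.

1. If $\sqrt\delta\le\alpha/500$ and $R\le\alpha/(4\ln q)$, then with probability at least $1-e^{-\alpha N/10}$ every received word has at most $2/\alpha$ codewords with agreement at least $\alpha N$.
2. For $R,\gamma>0$ with $2R+\gamma<1$, there are $\zeta>0$ and $q_0$ such that the following holds when $q\ge q_0$ and $\delta\le q^{-1+\zeta}$. With probability at least $1-q^{-\gamma N/2}$, for all $\alpha\in(2R+\gamma,1]$, every received word has at most
$$\frac{1-2R-\gamma}{\alpha-2R-\gamma}$$
codewords with agreement at least $\alpha N$.
3. For even $N$ and $1\le k<N/2$, there are codes with $q\to\infty$, $\delta=q^{-1+o(1)}$ and $R=k/N+o(1)$ for which, with probability $1-o(1)$, some received word has $\binom{N/2}k$ codewords with agreement $2k$.

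Parts 2 and 3 show that the worst-case radius for such codes is $1-2R$. For Reed–Solomon codes and large-distance linear codes it approaches $1-R$ [6, 8].

Part 1 removes the factor $\log^5(1/\alpha)$ from the large-alphabet rate $\Omega\big(\alpha/(\log q\,\log^5(1/\alpha))\big)$ of [9].

Theorem 4 of [10] has the same shape as (3), with $s=2\kappa h$ and a restriction on the list size. Here $h$ is the largest number of coordinates on which two codewords of the original code agree, and $\kappa\ge5$ satisfies $\delta\le q^{-1/\kappa}$. By the Singleton bound, that value of $s$ is at least $10(RN-1)$, and it can be much larger. Their proof describes a whole list through a small set of observations, an idea that Section 4.2 shares.

## 5. Inexact Observations and $L^p$ Estimation

### 5.1 Good Observations with Small Errors

Let $\mathcal F$ be a family of measurable maps into $\mathbb R^{d'}$. Use the maximum norm on $\mathbb R^{d'}$ and the supremum distance on $\mathcal F$. Call $T$ a *$\sigma$-candidate* if $|O_i-T(I_i)|\le\sigma$ for at least $n$ indices. Let $\mathcal C\subset\mathcal F$ be a finite $\sigma$-net. Assume that the inputs are independent and identically distributed, with

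$$\Pr\big(|T(I)-T'(I)|\le6\sigma\big)\le\delta_0\qquad\text{whenever }\operatorname{dist}(T,T')>\rho. \tag{22}$$

Round each output to the nearest point of $Y=2\sigma\mathbb Z^{d'}$, and put

$$A(I,y)=\{T\in\mathcal C:\ |T(I)-y|\le3\sigma\}.$$

At a given input, a transformation fits at most $4^{d'}$ points of $Y$. Two transformations that fit a common point differ there by at most $6\sigma$. So (12) holds with $\delta=4^{d'}\delta_0$.

Every $\sigma$-candidate is within $\sigma$ of a member of $\mathcal C$ that fits $n$ rounded observations. Take a maximal separated list of such members and apply Theorem 3.

**Theorem 5:** Assume (22). Except with probability at most (21), where $\delta=4^{d'}\delta_0$, the following holds for all outputs and all $n$ with $s<n\le N$. The $\sigma$-candidates are covered by at most $(N-s)/(n-s)$ balls of radius $2\rho+\sigma$.

For example, suppose $|\mathcal C|\le(K/\sigma)^k$ and $\delta_0\le(K\sigma/\rho)^c$ for a constant $K$.

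- For fixed $N$, $\rho$ and $s>2k/c$, and small $\varepsilon$, the failure probability tends to zero as a power of $\sigma$. So the threshold of Theorem 1 is stable under small errors.
- For $n=\alpha N$, take $\rho=K\sigma(500\cdot2^{d'}/\alpha)^{2/c}$. The first calculation of Section 4.4 gives at most $2/\alpha$ balls, with probability at least $1-e^{-\alpha N/10}$, as soon as $N\ge4k\ln(K/\sigma)/\alpha$. This sample size is linear in $1/\alpha$, whereas the Johnson range requires $N$ of order $k/\alpha^2$.

### 5.2 The Deep Minima of the $L^p$ Cost

Return to the setting of Theorem 1. Fix an experiment and a compact set $Q\subset\Theta$, and define

$$D^p(\theta)=\sum_{i=1}^N|O_i-T_\theta(I_i)|^p,\qquad Q_n=\{\theta\in Q:\ |POS(T_\theta)|\ge n\}.$$

We use a compactness argument like the one in Section 4.2 of [1].

The residuals are bounded on $Q$ by some $B>0$, so $D^p\le(N-n)B^p$ on $Q_n$. Let $U$ be an open set containing $Q_n$. On the compact set $Q\setminus U$, the $n$-th smallest residual is continuous and positive, so it is at least some $\tau>0$. There $D^p\ge(N-n+1)\tau^p$. Both $B^p$ and $\tau^p$ tend to 1 as $p\to0$. With Theorem 1, this gives:

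**Theorem 6:** For almost all inputs, all outputs, all integers $n$ with $2k/c<n\le N$, and every open $U\supset Q_n$, there is $p_0>0$ such that

$$Q_n\subset\{\theta\in Q:\ D^p(\theta)<N-n+\tfrac12\}\subset U\qquad(0<p<p_0).$$

The set $Q_n$ represents at most $(N-2k/c)/(n-2k/c)$ transformations. These include $T_b$ whenever it has a parameter in $Q$ and $n$ observations are good.

## 6. Conclusions

This paper establishes four results on super robustness: (1) For any $k$-parameter analytic family and generic inputs, $2k+1$ good observations confine the answer to at most $N-2k$ candidates, however the noise is chosen. (2) The worst-case number of candidates is exactly $\lfloor(N-2k)/(n-2k)\rfloor$ for $n>2k$, and it is infinite for $n\le2k\le N$. (3) For arbitrary finite families with small $\delta$, the same threshold holds with $\ln|\mathcal C|/\ln(1/\delta)$ in place of $k$, which determines the worst-case radius of randomly punctured large-distance codes. (4) The bounds extend to inexact observations and to the $L^p$ cost with small $p$.

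The results assume that the inputs are generic or random, with only the outputs corrupted. They count the candidates and do not bound the time needed to find them. The bound (9) is shown to be exact for $c=1$ over the class of all analytic families; particular families, such as linear ones, can do better.
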